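\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}
\numberwithin{definition}{section}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Least Total Damping of Lever-Free Mechanical Networks and Its Cost in Inerters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how small the dampers can be in a lever-free network with a prescribed rational positive-real admittance $Y(s)$. The infimum of the sum of the damping coefficients is the larger of the limits of $\re Y(j\omega)$ at zero and at infinite frequency. If both limits vanish and $Y$ is not lossless, then the infimum over networks with at most $q$ inerters is $\exp(-\Theta(\sqrt q))$ as $q\to\infty$. The lower bound follows from a gain--bandwidth inequality that holds for every topology and any number of springs. As an application, two of the four three-spring configurations of Chen, Wang, Zou, and Chen are shown to have the least possible damping, and the other two are shown not to.

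\medskip

\noindent{\em Keywords:} Passive network synthesis, inerter, positive-real function, total damping, gain--bandwidth limitation.
\end{abstract}

\section{INTRODUCTION}

Every rational positive-real function is the admittance of a network of springs, dampers, and inerters without levers \cite{BD49,Smi02}. Chen and Smith \cite{CS09} studied the networks with one damper and one inerter. Chen, Wang, Zou, and Chen \cite{CWZC15,Supp} determined when three springs are enough, and gave the element values. These works, like later results on minimality \cite{Hug17,WC21}, count elements. The present paper asks how far the \emph{size} of the dampers can be reduced if more elements are allowed and the admittance is kept exactly the same.

All networks below are finite, connected, lever-free one-ports with positive element values, and all positive-real functions are rational. The \emph{total damping} $C$ of a network is the sum of its damping coefficients. A lever would rescale a damper at will. Without levers, the motion of a damper can still be amplified by resonance. This effect is called damping enhancement, and it has been analyzed for particular devices \cite{ISI12,ZZPIX20}. Sums of element values have been minimized for one-ports with two kinds of elements \cite{HF70}. We know of no earlier determination of the least total damping with three kinds.

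Let $\mu$ be the larger of the limits of $\re Y(j\omega)$ as $\omega\to0$ and $\omega\to\infty$. There are three main results.

Theorem~1 states that a network with $q$ inerters and total damping $C>0$ satisfies $C\ge\mu$ and
\begin{equation}\label{eq:sum}
\int_0^\infty \log^+\frac{\re Y(j\omega)}{C}\,\frac{d\omega}{\omega}\le\frac{\pi^2}{2}\,q,
\end{equation}
where $\log^+t=\max\{\log t,0\}$. Thus, enhancing the damping by a factor $A$ throughout $[\omega_1,\omega_2]$ takes at least $2\pi^{-2}\log A\,\log(\omega_2/\omega_1)$ inerters.

Theorem~2 states that every positive-real function has an exact series-parallel realization with $C\le\mu+\varepsilon$, using $O(\log^2(1/\varepsilon))$ springs and inerters as $\varepsilon\to0$.

Theorem~3 states that if $\mu=0$ and $Y$ is not lossless, then this number of inerters is asymptotically optimal within a factor of $50$, whatever the degree of $Y$.

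Section~\ref{sec:app} applies these results to the networks of \cite{Supp}. The construction uses a growing number of small dampers, and it does not control the sizes of the springs and inerters. We do not determine the exact constant in Theorem~3, or whether the infimum is always attained when $\mu>0$.

Several classical ideas are used. The lower bound combines the coefficient condition of Fialkow and Gerst \cite{FG52} with the logarithmic integral from Newman's theorem on the approximation of $|x|$ \cite{New64}. The construction splits the real part and realizes each piece by a ladder, as in Miyata's method \cite{Miy55}. The new steps are a comparison lemma for the damper of such a ladder, obtained from Markov's theorem on the zeros of orthogonal polynomials \cite[Sec.~6.12]{Sze75}, and a splitting that makes all these dampers exponentially small. Standard facts on positive-real functions can be found in \cite{Gui57}.

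\section{Proof of Theorem~1}

\subsection{A Preliminary Lemma}

\begin{definition}
The \emph{real part} of a positive-real function $Y$ is the rational function $w$ with $w(\omega^2)=\re Y(j\omega)$. It is non-negative and bounded on $[0,\infty)$. Any rational $w\not\equiv0$ with these two properties is called \emph{admissible}. For such $w$, let
\[
\mu(w)=\max\{w(0),w(\infty)\},\qquad
\Lambda(w)=\frac1{\nu_0}+\frac1{\nu_\infty}.
\]
Here $\nu_0$ and $\nu_\infty$ are the orders of the zeros of $w(x)$ at $x=0$ and $x=\infty$. An order is taken to be $1$ if $w$ does not vanish at that point.
\end{definition}

\begin{lemma}\label{lem:point}
Let a network have $q$ inerters and total damping $C$, and let $w$ be the real part of its admittance. There exist $\tau_1,\ldots,\tau_q\ge0$ such that
\begin{equation}\label{eq:point}
w(x)\le C\prod_{i=1}^q\left(\frac{1+\tau_ix}{1-\tau_ix}\right)^2
\end{equation}
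for every $x>0$ at which the right-hand side is defined.
\end{lemma}
\begin{IEEEproof}
By continuity, finitely many values of $x$ may be excluded. Fix the terminal velocities at $1$ and $0$, and let $x=\omega^2$. For a function $v$ on the nodes, write $v_e$ for its difference across the element $e$. Define the Hermitian forms
\begin{align*}
a(v,\phi)&=\sum_{\rm springs}k_ev_e\bar\phi_e-x\sum_{\rm inerters}b_ev_e\bar\phi_e,\\
d(v,\phi)&=\sum_{\rm dampers}c_ev_e\bar\phi_e .
\end{align*}

Suppose first that the springs alone connect all the nodes. Let $v$ be the node velocities at $s=j\omega$, and let $v^0$ be the node velocities after the dampers are deleted. Every $\phi$ that vanishes at the terminals satisfies
\[
a(v,\phi)+j\omega\, d(v,\phi)=0,\qquad a(v^0,\phi)=0.
\]
Subtract, take $\phi=v-v^0$, and compare imaginary parts. This gives $d(v,v)=\re d(v,v^0)$. Since $j\omega Y(j\omega)=a(v,v)+j\omega\, d(v,v)$, the Cauchy--Schwarz inequality yields
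\begin{equation}\label{eq:open}
w(x)=d(v,v)\le d(v^0,v^0)\le C\max_e|v^0_e|^2 .
\end{equation}

In the network without dampers, give each spring the weight $k_e$ and each inerter the weight $zb_e$. Let $K+zB$ be the weighted Laplacian with the terminal rows and columns removed, and let $\Delta(z)=\det(K+zB)$. By the matrix-tree theorem \cite{Cha82}, $\Delta(z)$ is the total weight of the spanning forests with two trees, one containing each terminal. Moreover, the value of $v^0$ at a node $p$ is $\Delta_p(-x)/\Delta(-x)$, where $\Delta_p$ counts only the forests that join $p$ to the terminal of velocity $1$.

Each coefficient of $\Delta_p$ therefore lies between zero and the corresponding coefficient of $\Delta$. Hence $|v^0_e|\le\Delta(x)/|\Delta(-x)|$. Since $K$ is positive definite and $B$ is non-negative definite of rank at most $q$, one has $\Delta(z)=\Delta(0)\prod_{i=1}^q(1+\tau_iz)$ with $\tau_i\ge0$. Together with \eqref{eq:open}, this gives \eqref{eq:point}.

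For a general network, add a spring of stiffness $\eta$ between every two nodes, and let $\eta\to0$. The nodal matrix of the original network, with the terminals removed, is positive definite for $s>0$. It is thus singular for only finitely many $s$, and the real parts converge to $w(x)$ for all but finitely many $x$. Along a subsequence, each $\tau_i$ converges in $[0,\infty]$. If $\tau_i\to\infty$, then its factor tends to $1$, and one may replace $\tau_i$ by $0$.
\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~1:}
Let a network have total damping $C>0$ and admittance $Y$ with real part $w$. Then $C\ge\mu(w)$. If the network has at most $q$ inerters, or at most $q$ springs, then \eqref{eq:sum} holds. For no even $q\ge2$ can $\pi^2/2$ in \eqref{eq:sum} be replaced by a number less than $5\pi^2/18$.

\begin{IEEEproof}
Letting $x\to0$ and $x\to\infty$ in \eqref{eq:point} gives $C\ge\mu(w)$. Each factor in \eqref{eq:point} is at least $1$, and for $\tau>0$,
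\[
\int_0^\infty\log\left|\frac{1+\tau x}{1-\tau x}\right|\frac{dx}{x}
=4\sum_{i\ {\rm odd}}\frac1{i^2}=\frac{\pi^2}{2}.
\]
Since $dx/x=2\,d\omega/\omega$, this proves \eqref{eq:sum} for inerters. Interchanging springs and inerters replaces $Y(s)$ by $Y(1/s)$ and changes neither $C$ nor the integral. This proves \eqref{eq:sum} for springs.

For the last assertion, denote the terminals by $t$ and $r_0$. For $i=1,\ldots,q/2$, add nodes $p_i,r_i$ and four elements:
\begin{itemize}
\item a spring $tp_i$ and an inerter $p_ir_{i-1}$, both of value $\delta^{2i-1}$;
\item an inerter $p_ir_i$ and a spring $r_ir_{i-1}$, both of value $\delta^{2i}$.
\end{itemize}
Join $t$ to $r_{q/2}$ by a damper of value $C=\delta^{q+1}$. Set $v(t)=0$ and $v(r_0)=1$, and divide the equations at $p_i$ and $r_i$ by $\delta^{2i-1}$ and $\delta^{2i}$, respectively. As $\delta\to0$, they tend to the triangular system
\begin{align*}
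(1-x)v(p_i)&=-x\,v(r_{i-1}),\\
(1-x)v(r_i)&=-x\,v(p_i)+v(r_{i-1}).
\end{align*}
Hence, for $x\ne1$,
\[
\frac{w(x)}{C}=|v(r_{q/2})|^2\longrightarrow\left(\frac{1-x+x^2}{(1-x)^2}\right)^{q}.
\]
The fraction is at least $1$ and is invariant under $x\mapsto1/x$. By Fatou's lemma, the lower limit of the integral in \eqref{eq:sum} is at least
\[
q\int_0^1\log\frac{1+x^3}{(1+x)(1-x)^2}\,\frac{dx}{x}=\frac{5\pi^2}{18}\,q .
\]
\end{IEEEproof}

\section{Proof of Theorem~2}

\subsection{Preliminary Lemmas}

For admissible $w$ and $\re s>0$, let
\begin{equation}\label{eq:poisson}
Y_w(s)=\int_0^\infty\frac{s\,d\sigma_w(x)}{s^2+x},\qquad
d\sigma_w(x)=\frac{w(x)\,dx}{\pi\sqrt x}.
\end{equation}
This is the unique positive-real function with real part $w$ that has no pole on the imaginary axis or at infinity. Any other positive-real function with real part $w$ is the sum of $Y_w$ and a lossless function, and the latter has a Foster realization by springs and inerters. Note that $Y_w$ is linear in $w$.

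\begin{lemma}\label{lem:ladder}
Let $w=x^k/M(x)$, where $M$ is a polynomial of degree $k+e$ that is positive on $[0,\infty)$, and $k,e\ge0$. Then $Y_w$ is realized by a ladder with one damper, at most $(k+e)/2+1$ springs, and at most $(k+e)/2+1$ inerters. The value of the damper is
\begin{equation}\label{eq:c}
c(w)=\begin{cases}
a/p(0)^2,& e\text{ even},\\[2pt]
\left(\int p^2\,d\sigma_w\right)^2/\left(a\,p(0)^2\right),& e\text{ odd},
\end{cases}
\end{equation}
where $a=\lim_{x\to\infty}x^ew(x)$, and $p$ is the monic orthogonal polynomial of degree $r=\lfloor e/2\rfloor$ for $\sigma_w$.
\end{lemma}
\begin{IEEEproof}
The ladder is Cauer's, and its relation to $p$ goes back to Stieltjes. The moments of $\sigma_w$ of order at most $e-1$ are finite, so $p$ is defined.

For a positive-real $F=f/g$ in lowest terms, put $E(s)=f(s)g(-s)+f(-s)g(s)$. Then $F$ has a pole or zero at infinity if and only if $\deg E<2\deg F$. It has a pole or zero at the origin if and only if $E(0)=0$. Inversion preserves $E$. Removing a pole at infinity preserves $E$, and removing a pole at the origin divides $E$ by $-s^2$. Either removal lowers the degree of $F$ by one.

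The function $F_0=Y_w$ is finite at infinity, has degree $k+e$, and has $E=2(-s^2)^k$. Therefore, one can write
\begin{equation}\label{eq:cauer}
1/F_{i-1}=\ell_is+F_i,\qquad \ell_i>0,\quad i=1,\ldots,e,
\end{equation}
where each $F_i$ is positive-real and finite at infinity, and $F_e(\infty)>0$. Then $k$ removals of poles at the origin reduce $F_e$ to a constant. They do not change the value of the remaining admittance at infinity. Hence $c(w)=F_e(\infty)$ for even $e$, and $c(w)=1/F_e(\infty)$ for odd $e$. Springs and inerters alternate in each of the two stages, which gives their numbers.

On the imaginary axis, $\re F_{i-1}=|F_{i-1}|^2\re F_i$. Since $F_{i-1}\sim1/(\ell_is)$ at infinity, it follows that
\begin{equation}\label{eq:Fe}
F_e(\infty)=a(\ell_1\cdots\ell_e)^2 .
\end{equation}
This settles $e=0$, so let $e\ge1$. The products $\Pi_i=F_0\cdots F_i$, with $\Pi_{-1}=1$, satisfy $\Pi_i=\Pi_{i-2}-\ell_is\,\Pi_{i-1}$. Thus $\Pi_{2r}$ differs by a polynomial from $A(s^2)Y_w(s)$, where $A$ has degree $r$, constant term $1$, and leading coefficient $\ell_1\cdots\ell_{2r}$. Consequently,
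\[
\Pi_{2r}(s)=\int_0^\infty\frac{s\,A(-x)}{s^2+x}\,d\sigma_w(x),
\]
because the two sides differ by a polynomial and both tend to zero as $s\to+\infty$.

Let $m_i=\int x^iA(-x)\,d\sigma_w$ for $i\le e-1-r$. If $m_0=\cdots=m_{i-1}=0$, then $s^{2i+1}\Pi_{2r}(s)\to(-1)^im_i$. On the other hand,
\[
\Pi_{2r}(s)\sim s^{-2r}F_{2r}(s)/(\ell_1\cdots\ell_{2r}).
\]
Hence $m_i=0$ for $i<r$. So $A(-x)=p(x)/p(0)$ and $\ell_1\cdots\ell_{2r}=1/|p(0)|$. For odd $e$, the case $i=r$ gives $1/(\ell_1\cdots\ell_e)=\int p^2\,d\sigma_w/|p(0)|$. Substitution in \eqref{eq:Fe} proves \eqref{eq:c}.
\end{IEEEproof}

\begin{lemma}\label{lem:compare}
In Lemma~\ref{lem:ladder}, suppose that $w=h/P$, where $P$ is a polynomial positive on $[0,\infty)$, and $h$ is non-decreasing on $[0,\infty)$ with $h(\infty)=1$. Then $c(w)\le1/P(0)$.
\end{lemma}
\begin{IEEEproof}
Setting $s=0$ in \eqref{eq:cauer} shows that $c(1/P)=1/P(0)$. The functions $w$ and $1/P$ have the same $e$ and the same $a$. For odd $e$, the integral in \eqref{eq:c} is a minimum over monic polynomials of degree $r$. Since $w\le1/P$, it is no larger for $w$ than for $1/P$. It remains to show that $|p(0)|$ is no smaller for $w$ than for $1/P$. This is Markov's argument.

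Let $\sigma_t$ be the measure associated with $(1-t+th)/P$, where $0\le t\le1$. Its monic orthogonal polynomial $p_t$ of degree $r$ has simple positive zeros $x_i(t)$, which are smooth in $t$. The polynomials $g_i=p_t/(x-x_i)$ are orthogonal to $p_t$ and to one another. For $t<1$, one has $\partial_t\sigma_t=\rho\,\sigma_t$, where $\rho=(h-1)/(1-t+th)$ is bounded and non-decreasing in $x$.

Differentiate $\int p_tg\,d\sigma_t=0$ for a fixed polynomial $g$ of degree less than $r$, and then put $g=g_i$. Since $\partial_tp_t=-\sum_i\dot x_ig_i$,
\[
\dot x_i\int g_i^2\,d\sigma_t=\int(x-x_i)\bigl(\rho(x)-\rho(x_i)\bigr)g_i^2\,d\sigma_t\ge0 .
\]
Only moments of order at most $2r-1$ occur here. Hence $|p_t(0)|=\prod_ix_i(t)$ is non-decreasing.
\end{IEEEproof}

The next lemma supplies comparison polynomials for which $P(0)$ is exponentially large.

\begin{lemma}\label{lem:poly}
Let $m,n$ be integers with $m/2\le n\le m-1$, and let $l=\lfloor n/2\rfloor$. Define
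\begin{gather*}
S(y)=\tfrac{13}{4}y^2-5y+1,\qquad T(y)=y^{n-2l}S(y)^l,\\
Q_1(y)=(1-y/2)^2+m^{-3}y^n,\qquad Q_2=Q_1+m^{-6}T.
\end{gather*}
If $m$ is sufficiently large, then $Q_1$ and $Q_2$ are positive on $[0,\infty)$, and the functions
\[
\frac{Q_1(y)}{1+y^m},\qquad \frac{Q_2(y)}{(1+y^m)(1+(y/2)^m)}
\]
are non-increasing there.
\end{lemma}
\begin{IEEEproof}
Put $\lambda(y)=my^m/(1+y^m)$ and $\tilde\lambda(y)=\lambda(y)+\lambda(y/2)$. The two monotonicity statements are equivalent to $\lambda Q_1-yQ_1'\ge0$ and $\tilde\lambda Q_2-yQ_2'\ge0$. Note that $\lambda(y)\ge m-1/2$ when $y^m\ge2m$, and that $Q_1\ge m^{-3}\max\{1,y^n\}$.

Let $\varphi=\max\{y,y^n\}$. We first show that
\begin{equation}\label{eq:slack}
\lambda Q_1-yQ_1'\ge m^{-3}\varphi/4 .
\end{equation}
If $y^m\le2m$, then $y\le3/2$ and $\varphi\le2my$, so
\[
-yQ_1'\ge y/4-2y/m\ge y/8\ge m^{-3}\varphi/4 .
\]
If $y^m\ge2m$, then the left-hand side of \eqref{eq:slack} is at least $m^{-3}y^n/2+y(1-y/2)$. The last term is non-negative for $y\le2$. For $y\ge2$ it is at least $-y^2/2\ge-m^{-3}y^n/4$, since $n\ge m/2$. This proves \eqref{eq:slack}.

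For $Q_2$, two facts about $S$ are needed. First, $S\ge-12/13$, and convexity gives $S\le1$ on $[0,1]$ and $S\le y^2$ on $[1,2]$. Second, for $y\ge2$ one has $S>0$ and
\[
4S-yS'=(y-2)(13y/2-2)\ge0 .
\]
Since $S(2)=4$, this gives $S\le y^2(y/2)^2$ for $y\ge2$.

Suppose that $(y/2)^m\le2m$. Then $y\le3$ and $|S'|\le15$, so
\[
|T|\le2m\max\{1,y^n\},\qquad |T'|\le16m^2\max\{1,y^n\}.
\]
In particular, $Q_2>0$. Since $\tilde\lambda\le2m\min\{1,y\}$, one also obtains $|\tilde\lambda T-yT'|\le52m^2\varphi$. After multiplication by $m^{-6}$, this is at most the right-hand side of \eqref{eq:slack}. Hence $\tilde\lambda Q_2-yQ_2'\ge0$.

Suppose instead that $(y/2)^m\ge2m$. Then $T>0$ and $yT'\le2nT\le\tilde\lambda T$, so both assertions follow from those for $Q_1$.
\end{IEEEproof}

\begin{definition}
For admissible $w$, consider the series-parallel realizations of $Y_w$ with total damping at most $\mu(w)+\varepsilon$. Let $n(w,\varepsilon)$ be the least $n$ such that one of them has at most $n$ springs and at most $n$ inerters, or $\infty$ if none exists. Put
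\[
\mathcal K(w)=\limsup_{\varepsilon\to0}\frac{n(w,\varepsilon)}{\log^2(1/\varepsilon)},\qquad
\kappa=\frac{2}{\log2\,\log\frac{13}4}<2.45 .
\]
\end{definition}

Parallel connection shows that
\begin{equation}\label{eq:subadd}
\mathcal K\Bigl(\sum w_i\Bigr)\le\sum\mathcal K(w_i)
\quad\text{if}\quad \mu\Bigl(\sum w_i\Bigr)=\sum\mu(w_i).
\end{equation}
The \emph{reflection} $w(x)\mapsto w(1/x)$ replaces $Y_w(s)$ by $Y_w(1/s)$ and interchanges springs and inerters. It preserves $\mu$, $\Lambda$, and $\mathcal K$.

\begin{lemma}\label{lem:mono}
If $k,e\ge1$ in Lemma~\ref{lem:ladder}, then $\mathcal K(w)\le\kappa(1/k+1/e)$.
\end{lemma}
\begin{IEEEproof}
Let $g_i(x)=1/(1+(x/2^i)^m)$, where $m$ is large. For positive integers $J,J'$, write
\begin{equation}\label{eq:split}
w=wg_{-J}+\sum_{i=-J+1}^{J'}w(g_i-g_{i-1})+w(1-g_{J'}).
\end{equation}
Each term has a monomial numerator and a denominator of degree at most $2m+k+e$ that is positive on $[0,\infty)$. Realize each term by Lemma~\ref{lem:ladder}, and connect the ladders in parallel.

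Consider a term of the sum with $i\le0$. Put $y=2^i/x$ and $n=m-k$. Then
\[
w(g_i-g_{i-1})=\frac{(1-2^{-m})\,2^{ik}\,y^n}{M(x)(1+y^m)(1+(y/2)^m)}=\frac hP,
\]
where
\begin{align*}
h&=\frac{Q_2(y)}{Q_2(0)(1+y^m)(1+(y/2)^m)},\\
P&=\frac{M(x)\,y^{-n}Q_2(y)}{(1-2^{-m})\,2^{ik}\,Q_2(0)}.
\end{align*}
By Lemma~\ref{lem:poly}, $h$ is non-decreasing in $x$, and $h\to1$ as $x\to\infty$. The factor $y^{-n}Q_2(y)$ is a polynomial in $x$ that is positive on $[0,\infty)$. Its value at $x=0$ is the leading coefficient of $Q_2$, which exceeds $m^{-6}(13/4)^{\lfloor n/2\rfloor}$. Since $Q_2(0)\le2$, Lemma~\ref{lem:compare} bounds the damper of this ladder by
\[
2m^6(4/13)^{\lfloor n/2\rfloor}\,2^{ik}/M(0).
\]

For the first term of \eqref{eq:split}, put $y=2^{-J}/x$. Then $wg_{-J}=2^{-Jk}y^n/(M(x)(1+y^m))$. The same argument with $Q_1$ bounds its damper by $m^32^{-Jk}/M(0)$.

Since $g_i(1/x)=1-g_{-i}(x)$, reflection turns the remaining terms into terms of these two kinds, with $k$ and $e$ interchanged. The total damping is therefore
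\[
O\bigl(m^6(4/13)^{m/2}+m^32^{-Jk}+m^32^{-J'e}\bigr),
\]
where the constant depends only on $w$. Let $L=\log(1/\varepsilon)$ and $L'=L+7\log L$, and choose
\[
m=\left\lceil\frac{2L'}{\log\frac{13}4}\right\rceil,\quad
J=\left\lceil\frac{L'}{k\log2}\right\rceil,\quad
J'=\left\lceil\frac{L'}{e\log2}\right\rceil .
\]
The total damping is then $O(\varepsilon/L)$, which is less than $\varepsilon$ for small $\varepsilon$. There are $J+J'+2$ ladders, each with at most $m+O(1)$ springs and at most $m+O(1)$ inerters. This gives the bound.
\end{IEEEproof}

\begin{lemma}\label{lem:positive}
If $w$ is admissible and has no zero in $(0,\infty)$, then $\mathcal K(w)\le\kappa\Lambda(w)$.
\end{lemma}
\begin{IEEEproof}
Suppose first that $w(0)w(\infty)=0$. Write $w=x^kN/M$, where the polynomials $N,M$ are positive on $[0,\infty)$ and $N$ is monic. Fix a positive integer $D$, and replace each real irreducible factor of $N$ by a multiple of it, as follows.

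For a negative zero $\zeta$, use $x^d-\zeta^d$ with $d\ge D$ odd. For a pair of non-real zeros $\zeta,\bar\zeta$, use
\[
x^{2d}-2\re(\zeta^d)x^d+|\zeta|^{2d},
\]
where $d\ge D$ and $\re(\zeta^d)\le0$. Such a $d$ exists because the arguments of the powers of $\zeta$ move in equal steps of size strictly between $0$ and $\pi$.

The product $\tilde N$ of these multiples has non-negative coefficients and at most $2^{\deg N}$ terms. Every exponent other than the lowest is at least $D$, and every exponent other than the highest is at most $\deg\tilde N-D$. The polynomial $\tilde M=M\tilde N/N$ is positive on $[0,\infty)$. Expanding $w=x^k\tilde N/\tilde M$ thus gives $w=\sum w_i$, where each $w_i$ has the form in Lemma~\ref{lem:ladder} and
\[
\sum\Lambda(w_i)\le\Lambda(w)+2^{\deg N+1}/D .
\]

At most one term has $\mu(w_i)>0$, and for it $\mu(w_i)=\mu(w)$. Up to reflection, this term is $1/P$ with $P$ non-constant. Its ladder has the damper $1/P(0)=\mu(w_i)$, so $\mathcal K(w_i)=0$. Lemma~\ref{lem:mono} applies to every other term. Now use \eqref{eq:subadd} and let $D\to\infty$.

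Next, suppose that $c_0=\min\{w(0),w(\infty)\}>0$. A damper $c_0$ in series with a parallel spring--inerter pair realizes $c_0(s^2+1)/(s^2+ts+1)$ for any $t>0$. The real part of this function is
\[
w_1(x)=\frac{c_0(1-x)^2}{(1-x)^2+t^2x},
\]
so $\mathcal K(w_1)=0$. The function $(c_0/w-1)(1-x)^2/x$ is bounded above on $(0,\infty)$. Hence $w_2=w-w_1$ is positive on $(0,\infty)$ for large $t$. Moreover, $w_2(0)w_2(\infty)=0$, $\mu(w_2)=\mu(w)-c_0$, and $\Lambda(w_2)\le2=\Lambda(w)$. The first case and \eqref{eq:subadd} complete the proof.
\end{IEEEproof}

It remains to treat zeros of the real part at positive frequencies. If $w(x_0)=0$, where $x_0=\omega_0^2>0$, then the integral
\[
u(w)=\int_0^\infty\frac{d\sigma_w(x)}{x-x_0}
\]
converges absolutely. Dominated convergence in \eqref{eq:poisson} gives $Y_w(j\omega_0)=j\omega_0u(w)$. The next lemma is the classical zero-shifting step.

\begin{lemma}\label{lem:zero}
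Let $w$ be admissible with $w(x_0)=0$. Suppose that either 1)~$u(w)=0$; or 2)~$w(0)=0$ and $u(w)>\int d\sigma_w/x$. Then there is an admissible $\hat w$ with fewer zeros in $(0,\infty)$, counted with multiplicity, such that $\mu(\hat w)=\mu(w)$, $\Lambda(\hat w)=\Lambda(w)$, and $\mathcal K(w)\le\mathcal K(\hat w)$.
\end{lemma}
\begin{IEEEproof}
In Case~1, the impedance $1/Y_w$ has poles at $\pm j\omega_0$. Let $X(s)=\gamma s/(s^2+x_0)$, with $\gamma>0$, be its principal part there. In Case~2, $1/Y_w$ has a pole at the origin with residue $(\int d\sigma_w/x)^{-1}>1/u(w)$. Let $X(s)=1/(u(w)s)$.

In both cases, $\hat Y=(1/Y_w-X)^{-1}$ is positive-real. Its real part $\hat w$ satisfies
\[
w(\omega^2)=|H(j\omega)|^2\,\hat w(\omega^2),\qquad H=1-XY_w .
\]
The function $H$ has no pole on the imaginary axis, and $H(j\omega_0)=0$. So $\hat w$ has fewer zeros than $w$. Furthermore, $H(\infty)=1$. In Case~1, $H(0)=1$; in Case~2, $H(0)>0$ and $w(0)=0$. Hence $\mu$ and $\Lambda$ are unchanged.

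Finally, $Y_w$ is obtained from $Y_{\hat w}$ by connecting one fixed lossless network in parallel and then another in series. Therefore $\mathcal K(w)\le\mathcal K(\hat w)$.
\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~2:}
Let $Y$ be positive-real with real part $w\not\equiv0$. The infimum of the total damping over all networks with admittance $Y$ is $\mu(w)$. For every $\varepsilon>0$ below a threshold that depends on $Y$, there is a series-parallel realization of $Y$ with total damping at most $\mu(w)+\varepsilon$ in which the number of springs and the number of inerters are each at most
\[
\tfrac52\,\Lambda(w)\log^2(1/\varepsilon).
\]

\begin{IEEEproof}
By Theorem~1, the infimum is at least $\mu(w)$. Since $Y-Y_w$ is a fixed lossless function and $\kappa<5/2$, it suffices to prove that $\mathcal K(w)\le\kappa\Lambda(w)$ for every admissible $w$.

We use induction on the number of zeros of $w$ in $(0,\infty)$, counted with multiplicity. Lemma~\ref{lem:positive} covers the case of no zeros. Let $w(x_0)=0$. If $u(w)=0$, then Lemma~\ref{lem:zero} and the induction hypothesis apply. Reflection moves the zero to $1/x_0$ and reverses the sign of $u$, so one may assume that $u(w)>0$. Put
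\[
\psi_n(x)=\frac{x^n}{(x^n+x_0^n)(1+(x/n)^n)}.
\]
On $(0,\infty)$, one has $0<\psi_n<1$ and $\psi_n\le x/x_0$. For $x\ne x_0$, $\psi_n$ tends to the indicator function of $(x_0,\infty)$. By dominated convergence,
\begin{align*}
u(w\psi_n)&\longrightarrow u_+:=\int_{x_0}^\infty\frac{d\sigma_w}{x-x_0},\\
\int_0^\infty\frac{d\sigma_{w\psi_n}}{x}&\longrightarrow\int_{x_0}^\infty\frac{d\sigma_w}{x}<u_+ .
\end{align*}
Also $u(w)<u_+$, because the interval $(0,x_0)$ contributes a negative amount to $u(w)$.

For large $n$, the number $\theta=u(w)/u(w\psi_n)$ therefore lies in $(0,1)$. The function $w_1=w(1-\theta\psi_n)$ satisfies Case~1 of Lemma~\ref{lem:zero}, and $w_2=\theta w\psi_n$ satisfies Case~2. Both have the same zeros in $(0,\infty)$ as $w$. Lemma~\ref{lem:zero} and the induction hypothesis give $\mathcal K(w_i)\le\kappa\Lambda(w_i)$ for $i=1,2$.

The function $w_1$ has the same $\mu$ and $\Lambda$ as $w$, while $\mu(w_2)=0$ and $\Lambda(w_2)\le2/n$. By \eqref{eq:subadd}, $\mathcal K(w)\le\kappa(\Lambda(w)+2/n)$. Letting $n\to\infty$ completes the induction.
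\end{IEEEproof}

\section{Proof of Theorem~3}

\subsection{Main Proof}

\textit{Theorem~3:}
Let $Y$ be positive-real with real part $w\not\equiv0$, and suppose that $w(0)=w(\infty)=0$. Let $q(\varepsilon)$ be the least number of inerters in a network with admittance $Y$ and total damping at most $\varepsilon$, any numbers of springs and dampers being allowed. Then, as $\varepsilon\to0$,
\begin{equation}\label{eq:law}
\frac1{2\pi^2}-o(1)\le\frac{q(\varepsilon)}{\Lambda(w)\log^2(1/\varepsilon)}\le\frac52 .
\end{equation}
Consequently, let $C_q$ be the infimum of the total damping over the realizations of $Y$ with at most $q$ inerters. Then, as $q\to\infty$,
\begin{equation}\label{eq:root}
\sqrt{2/5}\le\frac{\log(1/C_q)}{\sqrt{q/\Lambda(w)}}\le\pi\sqrt2+o(1).
\end{equation}

\begin{IEEEproof}
\textit{Necessity.} There are $a>0$ and $x_1\in(0,1)$ such that $w(x)\ge ax^{\nu_0}$ for $x\le x_1$, and $w(x)\ge ax^{-\nu_\infty}$ for $x\ge1/x_1$. For small $\varepsilon$,
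\[
\int_0^{x_1}\log^+\frac{ax^{\nu_0}}{\varepsilon}\,\frac{dx}{x}
=\frac1{2\nu_0}\log^2\frac{ax_1^{\nu_0}}{\varepsilon},
\]
and the analogous identity holds at infinity. By Theorem~1,
\[
\pi^2q(\varepsilon)\ge\tfrac12\Lambda(w)\log^2(1/\varepsilon)-O(\log(1/\varepsilon)).
\]

\textit{Sufficiency.} The upper bound in \eqref{eq:law} is Theorem~2.

Taking $\log^2(1/\varepsilon)=2q/(5\Lambda(w))$ in \eqref{eq:law} gives the first inequality of \eqref{eq:root}. Since $q(\varepsilon)\to\infty$, one has $C_q>0$. The second inequality then follows from $q(2C_q)\le q$.
\end{IEEEproof}

The ratio of the two constants in \eqref{eq:law} is $5\pi^2<50$.

\subsection{Comparison with Total Inertance}

The inerters cannot be shrunk in the same way.

\begin{theorem}
If a positive-real function $Y$ has realizations whose total inertance is arbitrarily small, then it has a realization without inerters.
\end{theorem}
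\begin{IEEEproof}
For $s>0$, $Y(s)$ is the minimum of $\sum_ey_e(s)v_e^2$ over real $v$ with terminal values $1$ and $0$, where $y_e$ is the admittance of the element $e$. Take a realization with total inertance $b$, and let $Y_0$ be the admittance after its inerters are deleted. A minimizer for $Y_0$ can be chosen with values in $[0,1]$. Hence $Y_0(s)\le Y(s)\le Y_0(s)+bs$.

Each $Y_0$ has the Foster form $c+\sum_ik_i/(s+p_i)$ with $c,k_i,p_i\ge0$, and so is a Stieltjes function. A finite pointwise limit of Stieltjes functions on $(0,\infty)$ is a Stieltjes function \cite[Theorem~2.2]{SSV12}. Thus $Y$ is a rational Stieltjes function. It therefore has the same Foster form, which uses only springs and dampers.
\end{IEEEproof}

\section{Least Total Damping of Admittances Realizable with One Damper and One Inerter}\label{sec:app}

The admittances in \cite[Theorem~5]{Supp} can be written as
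\begin{equation}\label{eq:class}
Y(s)=\frac{G_1-g^TA(s)^{-1}g}{s},
\end{equation}
where
\[
g=\begin{bmatrix}G_4\\G_5\end{bmatrix},\qquad
A(s)=\begin{bmatrix}G_2+s&G_6\\G_6&G_3+s^2\end{bmatrix},
\]
and $G=\left[\begin{smallmatrix}G_1&g^T\\ g&A(0)\end{smallmatrix}\right]$ is non-negative definite. Put
\begin{gather*}
\beta_1=G_2G_3-G_6^2,\\
U=G_3G_4-G_5G_6,\qquad V=G_2G_5-G_4G_6 .
\end{gather*}
When no minor of $G$ of order one or two vanishes, that theorem gives four three-spring configurations. In the present notation, their conditions and their dampers are as follows:
\begin{enumerate}
\item[a)] $G_4G_5G_6<0$, $\det G=0$, $c=(G_1G_6-G_4G_5)^2/V^2$;
\item[b)] $G_4G_5G_6>0$, $G_1\beta_1=G_4U$, $c=G_1^2/G_4^2$;
\item[c)] $G_4G_5G_6>0$, $G_1\beta_1=G_5V$, $c=G_1^2G_6^2/(G_2^2G_5^2)$;
\item[d)] $G_4G_5G_6>0$, $G_3(G_1G_2-G_4^2)=G_5V$, $c=G_4^2/G_2^2$.
\end{enumerate}

\begin{theorem}
Let $Y$ be a positive-real function of the form \eqref{eq:class} with $\beta_1>0$. The infimum of the total damping over all its realizations is $\mu=U^2/\beta_1^2$. Furthermore, the following statements hold.
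\begin{enumerate}
\item[1.] In Cases~a) and b), $c=\mu$. No network with admittance $Y$ has less total damping, however many elements it contains.
\item[2.] In Cases~c) and d), $c>\mu$. In Case~c), the ratio $c/\mu$ can be arbitrarily large.
\item[3.] If $U=0$ and $G_4\ne0$, then \eqref{eq:law} and \eqref{eq:root} hold with $\Lambda(w)=3/2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Since $A(s)-A(-s)=\operatorname{diag}(2s,0)$, the even part of $Y$ is the product of the first entries of $A(s)^{-1}g$ and $A(-s)^{-1}g$. Hence
\[
w(x)=\frac{(U-G_4x)^2}{(\beta_1-G_2x)^2+x(G_3-x)^2}.
\]
The value of the infimum follows from Theorem~2, or from Foster's theorem if $w\equiv0$. Under the hypothesis of Statement~3, $\nu_0=2$ and $\nu_\infty=1$, so Theorem~3 applies.

In Case~a), the adjugate of $G$ has rank one. Its first row begins with $(\beta_1,-U)$, and its third row begins with $(-V,\,G_4G_5-G_1G_6)$. Hence $c=\mu$. In Case~b), $G_1/G_4=U/\beta_1$, so again $c=\mu$.

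In Cases~c) and d), one may assume that $G_4,G_5,G_6>0$, because changing the signs of two of them changes neither $c$ nor $\mu$. Both cases use the identity
\[
G_2U+G_6V=G_4\beta_1 .
\]
In Case~c), $\det G=-G_4U$, so $U\le0$. Since $\sqrt c=G_6V/(G_2\beta_1)$, it follows that $\sqrt c-\sqrt\mu=G_4/G_2>0$. In Case~d), the condition gives $V>0$. It can also be written as $G_2(G_1G_3-G_5^2)=G_4U$, so $U>0$. Hence $\sqrt c-\sqrt\mu=G_6V/(G_2\beta_1)>0$.

Finally, for $0<\eta<1$, the values
\[
(G_1,\ldots,G_6)=(4+4\eta/3,\ 1,\ 1,\ 1-\eta,\ 2,\ 1/2)
\]
belong to Case~c). They give $c=(1+\eta/3)^2$ and $\mu=(4\eta/3)^2$, so $c/\mu\to\infty$ as $\eta\to0$.
\end{IEEEproof}

At $\eta=0$, the last family becomes
\[
Y(s)=\frac{4s^2+3s}{s^3+s^2+s+3/4}.
\]
This is realized by one inerter, two springs, and a damper of value $1$. By Statement~3, the same admittance can be realized with total damping at most $\varepsilon$ for every $\varepsilon>0$. For small $\varepsilon$, the least number of inerters needed lies between $0.075\log^2(1/\varepsilon)$ and $3.75\log^2(1/\varepsilon)$.

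\end{document}
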